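# Interventions on Finite-State Stochastic Difference Equations: A Canonical Solution and the Limits of the Do-Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract**

An acyclic structural causal model induces one distribution for each intervention, and these distributions obey the do-calculus. Stochastic difference equations that start at minus infinity can have many solutions, so one has to be selected for each intervention. We study, for finite state spaces, which causal rules such a selection can satisfy. First, we give time-invariant equations for which no solution satisfies the d-separation global Markov property once whole series may be conditioned on. Second, without mixing, positivity or uniqueness assumptions, we construct a canonical solution for every intervention, including those that have acted since minus infinity. These solutions obey the do-calculus provided that no directed path from minus infinity crosses the separation infinitely often. This is automatic if the observations conditioned on have a first time point. Third, the resulting calculus is maximal if, in the remote past, each series is either fully conditioned on, or unconditioned and has a lag-one self-edge. Every further rule then fails, for some vector-valued and possibly time-varying equations, under every selection that is modular in their coordinates. Finally, if the solution is unique, then d-separation implies conditional independence for arbitrary infinite sets.

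## 1 INTRODUCTION

A Structural Causal Model (SCM) with a finite acyclic graph determines one distribution for each intervention. The do-calculus states how these distributions are related [Pearl, 1995]. Its first rule is the d-separation global Markov property, and its other two rules say when a conditional distribution is unaffected by an intervention.

Equilibrium time series are naturally modelled by structural equations indexed by $t\in\mathbb Z$. Such equations have no initial condition and may have several solutions. Hochsprung et al. [2024] point out that it is therefore unclear which distribution they induce. They prove the global Markov property for finite sets of variables and for solutions that are stationary, $\alpha$-mixing and independent of future noise. They leave open how to define time series SCMs and their interventions.

An intervention with a starting time is easy to handle: one keeps the past and runs the modified equations forward. A question about a *new equilibrium*, however, concerns an intervention that has always been in force. The modified equations then have their own solutions, and there is no past to keep. Thus one must select a solution for each intervention, and the selections must fit together.

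In this paper, we study how well they can fit together when the state spaces are finite.

1. With infinite conditioning sets, the do-calculus can be inconsistent. There are equations and two d-separations such that every solution violates one of them (**Theorem 1**).
2. There always is a canonical selection. It obeys a calculus based on *well-founded separation* (**Theorem 2**).
3. Under a condition on the remote past, no rule can be added to this calculus, however one selects (**Theorem 3**).
4. The inconsistency is due to multiplicity. A unique solution satisfies all d-separations (**Theorem 4**).

The closest earlier work concerns cyclic SCMs. There, d-separation can fail [Spirtes, 1995, Neal, 2000], but it holds for discrete models under suitable unique solvability [Pearl and Dechter, 1996, Forré and Mooij, 2017]. A calculus based on $\sigma$-separation holds when solution functions for the loops are given or unique [Forré and Mooij, 2019, Bongers et al., 2021]. We borrow from this work the idea of solving one loop at a time. In our setting the selection must be constructed, and it must respect time order, time shifts and the d-separations inside a loop.

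For dynamical models, Blom et al. [2019] show that SCMs need not capture equilibria that depend on initial conditions. Eichler [2012] proves Markov properties for whole histories under conditional mixing and positivity. Boeken and Mooij [2026] give a do-calculus for stochastic differential equations under solvability conditions, and Jahn et al. [2025] study identification for time series with a first time point. Ortega and Rossmannek [2025] obtain non-anticipating solutions for a given input distribution under compactness. We know of no earlier result on whether solutions can be selected compatibly across all interventions.

**Section 2** contains the definitions, the main theorems and a discussion of their assumptions. **Section 3** contains the proofs. **Section 4** treats uniquely solvable equations, and **Section 5** concludes. We assume familiarity with d-separation and Markov kernels.

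## 2 SETUP

### 2.1 NOTATION

Fix $d,q\ge1$ and let $V=\{1,\dots,d\}\times\mathbb Z$. The vertex $(i,t)$ belongs to *series* $i$ and *time* $t$. A *time graph* is a directed acyclic graph $G$ on $V$ whose edges go forward in time by at least $0$ and at most $q$ steps. Full time graphs are the shift-invariant time graphs.

The ancestors $\mathrm{an}(K)$ and descendants $\mathrm{de}(K)$ of a set $K$ include $K$. We write $\mathrm{pa}(K)$ for the parents of $K$ that lie outside $K$. A set $T$ is *ancestral* if $\mathrm{an}(T)=T$. A set *has a start* if its times are bounded below. Sets may be infinite unless stated otherwise.

A *ray* is an infinite directed path $\cdots\to v_2\to v_1\to v_0$. Its times tend to $-\infty$. A *tail* is obtained by deleting $v_0,\dots,v_n$ for some $n$.

### 2.2 INTERVENTIONS AND STOCHASTIC DIFFERENCE EQUATIONS

**Definition 1** (System, solution)**.** A *system* consists of a time graph, a finite state space for each series, independent noise variables $\epsilon_v$, and measurable equations

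$$X_v=f_v(X_{\mathrm{pa}(v)},\epsilon_v),\qquad v\in V.\tag{1}$$

Let $p_v(x_v\mid x_{\mathrm{pa}(v)})=P(f_v(x_{\mathrm{pa}(v)},\epsilon_v)=x_v)$. A *solution* is a distribution of $X$ under which, for every $t$, the variables at time $t$ have conditional distribution $\prod_{v\text{ at time }t}p_v$ given all earlier variables. A system is *time-invariant* if its graph, functions and noise distributions are shift-invariant.

If a process satisfies (1) and its past is always independent of the future noise, then its distribution is a solution. The latter condition is Assumption (A3) of Hochsprung et al. [2024].

An *intervention* $\mathrm{do}(x_I)$, with $I\subseteq V$ arbitrary and possibly empty, replaces $f_v$ by the constant $x_v$ and deletes the edges into $v$, for all $v\in I$. The result is again a system.

**Definition 2** (Modular semantics)**.** A *semantics* assigns to each intervention a solution of the intervened system, Borel measurably in $x_I$ for each $I$.

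It is *modular* if the following holds for all ancestral sets $T'\subseteq T''$, with $K=T''\setminus T'$. For each intervention inside $K$ there is a Markov kernel $q_K(\cdot\mid x_{\mathrm{pa}(K)})$ that gives the conditional distribution of $X_K$ given $X_{T'}$, whichever intervention is made outside $K$.

In words, a block that does not feed back into its parents responds only to their values.

**Definition 3** (Query)**.** A *query* is a tuple $(A,B,J,S)$ of vertex sets such that $A,B,S$ are pairwise disjoint and $J\cap A=\emptyset$. It *holds* in a semantics if one Markov kernel $k(\cdot\mid x_S)$ gives the conditional distribution of $X_A$ given $X_{B\cup S}$ under every intervention on a subset of $J$.

For $J=\emptyset$ this means $X_A\perp\!\!\!\perp X_B\mid X_S$. Pearl's rules concern an outcome set $Y$, an observed set $W$, a set $Z$, and a background intervention on $I$. Their conclusions follow from these queries in the system intervened on $I$:

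| Rule | $A$ | $B$ | $J$ | $S$ |
|---|---|---|---|---|
| 1: ignore an observation of $Z$ | $Y$ | $Z$ | $\emptyset$ | $W\cup I$ |
| 2: exchange action and observation of $Z$ | $Y$ | $\emptyset$ | $Z$ | $Z\cup W\cup I$ |
| 3: ignore an action on $Z$ | $Y$ | $\emptyset$ | $Z$ | $W\cup I$ |

**Definition 4** (Well-founded separation)**.** Let $T=\mathrm{an}(A\cup B\cup S)$. A *split* of the query is a colouring of $T$ with colours 1 and 2 such that

- $A$ has colour 1, while $B$ and $J\cap T$ have colour 2, and
- every edge between different colours starts in $S$.

The split is *well-founded* if no ray in $T$ changes colour infinitely often.

One can picture two parties that exchange information only through $S$. Well-foundedness forbids an infinite regress of replies.

**Remark 1.** Add a vertex $*$ with an edge to each vertex of $J$. The graphical conditions of Pearl's rules say that $S$ d-separates $A$ from $B\cup\{*\}$ [Pearl, 1995, Dawid, 2002]. This holds exactly when a split exists.

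Indeed, d-separation is separation in the moral graph on $T\cup\{*\}$ [Lauritzen et al., 1990]. This extends to infinite graphs because both kinds of connection have finite witnesses. A split clearly gives such a separation. Conversely, give colour 1 to the vertices reachable from $A$ in the moral graph without entering $S$, and to their children in $S$.

**An impossibility theorem:** We first show that the existence of a split is not enough.

**Example 1.** Let $Z_t=(Z^1_t,Z^2_t)$ be i.i.d. uniform on $\mathbb Z_3^2$. For $p\in\mathbb Z_3=\{0,1,2\}$ and $\ell\in\{0,1\}$, let $g(p,\ell)=p$ if $p\ne2$, and $g(2,\ell)=\ell$. Consider

$$\begin{aligned}
F_t&=F_{t-1}+Z_t, & U^k_t&=U^k_{t-1}+Z^k_t\quad(k=1,2),\\
L^1_t&=g(U^1_t-F^1_t,\;L^2_{t-1}),\qquad & L^2_t&=g(U^2_t-F^2_t,\;L^1_t).
\end{aligned}$$

The series $L^1,L^2$ form a *latch*: a bit circulates, and each side either overwrites it or passes it on. Writing $Z,F,\dots$ for whole series, d-separation predicts

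$$F\perp\!\!\!\perp(U^1,U^2)\mid Z\qquad\text{and}\qquad U^1\perp\!\!\!\perp U^2\mid(Z,F,L^1,L^2).\tag{2}$$

For the first split, give colour 1 to $F$ only. For the second, give it to $U^1$ and $L^1$ only.

**Theorem 1** (Inconsistency)**.** *No solution of Example 1, stationary or not, satisfies both statements in (2).*

**A canonical semantics:** The second split in Example 1 is not well-founded. Excluding such splits removes every inconsistency.

**Theorem 2** (Existence and soundness)**.** *Every system has a canonical solution, given in Definition 5. The following statements hold.*

*(a) The canonical solutions of the intervened systems form a modular semantics.*

*(b) The canonical solution of a time-invariant system is strictly stationary.*

*(c) In every modular semantics, every query with a well-founded split holds.*

**Corollary 1.** *The canonical semantics satisfies Pearl's three rules for arbitrary $I,Y,Z$ whenever $W$ has a start. In particular, the canonical solution satisfies the d-separation global Markov property for all finite conditioning sets.*

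*Proof.* Apply Theorem 2 to the system intervened on $I$. For each rule, an edge from colour 1 to colour 2 starts in $W\cup I$. A ray avoids $I$, whose vertices have no parents, and meets $W$ finitely often. So every split is well-founded. □

**Maximality:** A graphical rule should remain valid when a series is a vector of several causal variables. A *refinement* of $G$ is a time graph obtained by splitting each series into finitely many series, whose vertices we call *coordinates*. Each of its edges must join two coordinates of one vertex or lie over an edge of $G$. Queries and well-founded splits lift to refinements by taking preimages. We use the following condition.

- **(M):** There is a time $t_0$ such that, up to $t_0$, each series either lies in $S$, or avoids $S$ and has all edges $(i,t-1)\to(i,t)$.

**Theorem 3** (Maximality)**.** *Let a query on a time graph $G$ satisfy (M) and have no well-founded split. Then there is a system on a refinement of $G$ for which the lifted query fails in every modular semantics. If $G$ is shift-invariant and $A,B,J,S$ are unions of whole series, the system can be chosen time-invariant.*

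Under (M), therefore, a query can be guaranteed on all refinements by some modular selection if and only if it has a well-founded split. The canonical selection guarantees all these queries at once.

**Remark 2.** Let $G$ be shift-invariant with all lag-one self-edges, and let the sets be unions of series. A well-founded split is constant on the remote past of each strongly connected component of the summary graph. Colouring each component accordingly gives again a well-founded split. In this case our criterion is the $\sigma$-separation of Forré and Mooij [2017].

### 2.3 DISCUSSION OF THE ASSUMPTIONS

**Modularity:** This requirement is itself part of the calculus. Colouring $K$ with 1 and $T'$ with 2 gives a well-founded split of the query $(K,\,T'\setminus\mathrm{pa}(K),\,V\setminus K,\,\mathrm{pa}(K))$. So Theorem 3 applies to every selection that obeys the calculus.

**Mixing cannot be added:** Example 1 has solutions that satisfy all assumptions of Hochsprung et al. [2024]. For instance, let the $F_t$ be i.i.d. uniform, $(U^1,U^2)=F$ and $L^1=L^2=0$. But modularity implies the first statement in (2). By Lemma 1 below, $U^1_t-F^1_t$ is then random and constant in time. So no modular semantics selects a mixing solution here.

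**Violation of (M):** Consider parentless series $U^1,U^2$ and the edges $U^k_t\to L^k_t$ and $L^2_{t-1}\to L^1_t\to L^2_t$. The query $U^1\perp\!\!\!\perp U^2\mid(L^1,L^2)$ has no well-founded split. Yet it holds in every solution, on every refinement. By the product formula in Definition 1, the conditional distribution of finitely many $U^1_t$ given all other variables depends only on $L^1,L^2$. Hence (M) cannot simply be dropped from Theorem 3.

**Violation of finiteness:** Compactness and continuity cannot replace finiteness in Theorem 2. Let $a$ be an irrational rotation of the circle, and $b$ a homeomorphism of the circle that does not preserve arc length. No probability measure is invariant under both. Let $U_t$ take values in $\{\mathrm{id},a,a^{-1},b,b^{-1}\}$, and let $X_t=U_t(X_{t-1})$. Every intervention on $U$ admits solutions.

**Proposition 1.** *These equations have no Borel measurable modular semantics.*

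*Proof.* Suppose that one exists. Let $\nu(u)$ be the distribution of $X_0$ under $\mathrm{do}(U=u)$. By modularity, the distribution of $X_t$ depends only on $(u_s)_{s\le t}$, so we regard $\nu$ as a function of $(u_s)_{s\le0}$.

Cover the probability measures on the circle by countably many weakly open sets $O$, each satisfying $h_*O\cap O=\emptyset$ for some $h\in\{a,b\}$. Some $\nu^{-1}(O)$ is non-meagre. Being Borel, it is comeagre in a cylinder that fixes $u_{-n},\dots,u_0$. After lengthening the cylinder, we may assume $u_0\circ\dots\circ u_{-n}=\mathrm{id}$.

Changing $u_{-n-1}$ from $\mathrm{id}$ to $h$ is a homeomorphism $u\mapsto u'$ between two subcylinders. So $\nu(u)$ and $\nu(u')$ both lie in $O$ for some $u$. But $X_{-n-2}$ has the same distribution under $u$ and $u'$, whence $\nu(u')=h_*\nu(u)$. This is a contradiction. □

## 3 PROVING THE MAIN THEOREMS

**Section 3.1** proves Theorem 1. **Section 3.2** constructs the canonical solution, and **Section 3.3** derives the calculus from modularity. **Section 3.4** proves Theorem 3 by joining copies of the latch.

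### 3.1 RANDOM CONSTANTS AND THE LATCH

The first lemma rests on a standard property of Tsirelson's equation [Yor, 1992].

**Lemma 1** (Random constants)**.** *Let a system contain parentless variables $Z_t$, uniform on a finite abelian group, and the equations $U_t=U_{t-1}+Z_t$ and $F_t=F_{t-1}+Z_t$, for all $t$ or for all $t$ up to some time. In any solution with $F\perp\!\!\!\perp U\mid Z$, the difference $U_t-F_t$ is constant in $t$, uniform, and independent of $(Z,F)$.*

*Proof.* Constancy is clear. Fix $t$ and let $s<t$. The variable $U_s=U_{s-1}+Z_s$ is uniform and independent of $(Z_r)_{r>s}$. Hence $U_t=U_s+Z_{s+1}+\dots+Z_t$ is uniform given $(Z_r)_{r>s}$. Letting $s\to-\infty$ shows that $U_t$ is uniform given $Z$. By assumption it is then uniform given $(Z,F)$, and so is $U_t-F_t$. □

The second lemma uses the rectangle argument of communication complexity [Kushilevitz and Nisan, 1997].

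**Lemma 2** (Latch)**.** *Let $(p,p')$ be uniform on $\{0,1,2\}^2$ and independent of a random element $E$. Let $Y$ be a random element and $y_0\ne y_1$ two values. Suppose that, for $c\in\{0,1\}$, we have $Y=y_c$ almost surely whenever $(p,p')$ equals $(c,2)$ or $(2,c)$. Then $p$ and $p'$ are dependent given $(E,Y)$.*

*Proof.* Otherwise the matrix

$$m_c(a,b)=P(Y=y_c\mid E,\,p=a,\,p'=b)=9\,P(p=a,\,p'=b,\,Y=y_c\mid E)$$

almost surely has rank at most one. Thus $m_c(2,2)\,m_c(c,c)=m_c(c,2)\,m_c(2,c)=1$. All entries are at most one, so $m_0(2,2)=m_1(2,2)=1$. This contradicts $y_0\neq y_1$. □

*Proof of Theorem 1.* Assume the first statement in (2). By Lemma 1 for the group $\mathbb Z_3^2$, the pair $(p,p')=(U^1_t-F^1_t,\,U^2_t-F^2_t)$ is constant in $t$, uniform, and independent of $E=(Z,F)$. If it equals $(c,2)$ or $(2,c)$ with $c\ne2$, then $Y=(L^1,L^2)$ is identically $c$. By Lemma 2, the second statement in (2) fails. □

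### 3.2 THE CANONICAL SOLUTION

An *origin* is a set of the form $\mathrm{de}(\rho)$ for a ray $\rho$. We call it the origin of $\rho$. A ray and its tails have the same origin.

The *type* $\tau(v)$ is the set of origins that contain $v$. Types can only grow along edges. For an origin $D$, let $\tau_D$ be the set of origins that include $D$, and call $C_D=\{v:\tau(v)=\tau_D\}\subseteq D$ its *core*. Different origins have disjoint cores.

**Lemma 3.**

*(a) There are at most $dq$ origins.*

*(b) Every ray with origin $D$ has a tail in $C_D$. Hence all rays in $C_D$ have origin $D$, and a type class that is not a core contains no ray.*

*(c) An ancestral set that meets $D$ contains a tail of every ray with origin $D$.*

*Proof.* (a) A ray visits every sufficiently early window of $q$ consecutive times, and such a window has $dq$ vertices. Among $dq+1$ rays, two therefore share infinitely many vertices. These two have the same descendants.

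(b) All vertices of the ray lie in every origin $D'\supseteq D$. If infinitely many of them lie in an origin $D'$, then all do, and so $D'\supseteq D$. Now use (a).

(c) Every vertex of $D$ is a descendant of some vertex of the ray, and hence of all earlier ones. □

Now fix the values of the noise. For $K\subseteq V$, let $\mathrm{Sol}(K\mid x)$ be the set of configurations on $K$ that satisfy the equations (1) for $v\in K$, when $\mathrm{pa}(K)$ takes the values $x_{\mathrm{pa}(K)}$.

**Lemma 4.**

*(a) $\mathrm{Sol}(K\mid x)$ is finite and nonempty. If $K$ contains no ray, it has exactly one element.*

*(b) If a type class $C$ meets an ancestral set $T$, then restriction is a bijection from $\mathrm{Sol}(C\mid x)$ to $\mathrm{Sol}(C\cap T\mid x)$.*

*Proof.* (a) Assign arbitrary values before time $-n$ and compute the rest from the equations. Any limit point as $n\to\infty$ lies in $\mathrm{Sol}(K\mid x)$.

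Two elements that agree on $q$ consecutive times agree afterwards. So finitely many distinct elements differ pairwise on every sufficiently early window, and their number is at most the number of configurations of a window.

If $K$ contains no ray, König's lemma shows that each vertex has finitely many ancestors along paths in $K$. Its value is then determined.

(b) The equations of $C\cap T$ involve only $T$. By Lemma 3(b,c), $C\setminus T$ contains no ray. So each element of $\mathrm{Sol}(C\cap T\mid x)$ has exactly one extension. □

**Definition 5** (Canonical solution)**.** Draw all noise variables. Then go through the finitely many type classes $C$, in an order compatible with inclusion of types, and draw $X_C$ uniformly from $\mathrm{Sol}(C\mid X)$.

The parents of a class lie in earlier classes, so each draw is well defined. The draws are also Borel kernels. The noise and the intervention values enter only through the maps $f_v(\cdot,\epsilon_v)$, which range over a product of finite sets. The relation "$y\in\mathrm{Sol}(C\mid x)$" is closed and has finite sections. By the Lusin–Novikov theorem [Kechris, 1995, Theorem 18.10], it is a countable union of graphs of Borel functions.

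*Proof of Theorem 2(a,b).* Work in any intervened system. Let $N_D(x)=|\mathrm{Sol}(C_D\mid x)|$, and let $T$ be ancestral. By Lemma 4(b), the restrictions $X_{C\cap T}$ are drawn successively and uniformly from $\mathrm{Sol}(C\cap T\mid X)$. By Lemma 3, $T$ meets $C_D$ exactly when it meets $D$. Therefore

$$P(X_T=x_T\mid\epsilon)=\prod_{D:\;D\cap T\ne\emptyset}\frac1{N_D(x)}\tag{3}$$

for every $x_T$ that satisfies the equations of $T$. The right side depends only on $x_T$ and $\epsilon_T$. In particular, $X_T$ is independent of the noise outside $T$.

Taking for $T$ all vertices before time $t$ shows that the distribution of $X$ is a solution. For $T=V$, formula (3) involves no choices and commutes with time shifts. This proves (b).

For (a), let $T'\subseteq T''$ be ancestral and $K=T''\setminus T'$. Both sets stay ancestral under interventions. Dividing two instances of (3) gives

$$P(X_K=x_K\mid\epsilon,\;X_{T'}=x_{T'})=\prod_{\substack{D\cap T''\ne\emptyset\\ D\cap T'=\emptyset}}\frac1{N_D(x)},\qquad x_K\in\mathrm{Sol}(K\mid x).\tag{4}$$

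We claim that (4) is determined by $x_{K\cup\mathrm{pa}(K)}$ and the edges, equations and noise of $K$.

The origins in the product are exactly those of the rays in $K$. A directed path between two vertices of $K$ stays in $K$. So the edges inside $K$ determine which of these rays have equal origins.

Let $\rho\subseteq K$ be a ray with origin $D$. Every sufficiently remote tail $\rho'$ lies in $C_D$. Since types grow along edges,

$$C_D\cap\mathrm{an}(\rho')=\mathrm{de}(\rho')\cap\mathrm{an}(\rho')=:[\rho'].$$

This set lies in $K$ and is determined by the edges inside $K$. Lemma 4(b) gives $N_D(x)=|\mathrm{Sol}([\rho']\mid x)|$. To compare two interventions that differ only outside $K$, choose $\rho'$ remote enough for both. This proves the claim.

Finally, $\epsilon_K$ is independent of $X_{T'}$. Integrating (4) over $\epsilon_K$ gives the kernel $q_K$ of Definition 2. □

### 3.3 MODULARITY IMPLIES THE CALCULUS

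Fix a well-founded split of a query, defined on $T$.

**Lemma 5.** *There are a countable ordinal $\gamma$ and an increasing family $(T_\alpha)_{\alpha\le\gamma}$ of ancestral sets with $T_0=\emptyset$ and $T_\gamma=T$, such that each $T_{\alpha+1}\setminus T_\alpha$ has a single colour and $T_\alpha=\bigcup_{\beta<\alpha}T_\beta$ at limit ordinals.*

*Proof.* Suppose $T_\alpha\ne T$. Then some $v\in T\setminus T_\alpha$ has no ancestor of the other colour outside $T_\alpha$. Otherwise, passing repeatedly to such an ancestor would produce a ray that changes colour infinitely often. Set $T_{\alpha+1}=T_\alpha\cup\mathrm{an}(v)$. The recursion ends at a countable ordinal because $T$ is countable. □

*Proof of Theorem 2(c).* Let $S_\alpha=S\cap T_\alpha$. Let $A_\alpha$ and $B_\alpha$ be the vertices of $T_\alpha\setminus S$ with colours 1 and 2. We construct by induction a kernel $k_\alpha(\cdot\mid x_{S_\alpha})$ that gives the conditional distribution of $X_{A_\alpha}$ given $X_{B_\alpha\cup S_\alpha}$, under every intervention on a subset of $J$. The case $\alpha=0$ is trivial. For a successor step, write $K=T_{\alpha+1}\setminus T_\alpha$.

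*Case 1: $K$ has colour 2.* Then $\mathrm{pa}(K)\subseteq B_\alpha\cup S_\alpha$. Under each intervention, modularity gives $X_K\perp\!\!\!\perp X_{A_\alpha}\mid X_{B_\alpha\cup S_\alpha}$. So we can keep $k_\alpha$.

*Case 2: $K$ has colour 1.* Then $\mathrm{pa}(K)\subseteq A_\alpha\cup S_\alpha$ and $K\cap J=\emptyset$. Under all the interventions, the conditional distribution of $X_{A_\alpha\cup K}$ given $X_{B_\alpha\cup S_\alpha}$ is the same kernel $k_\alpha\otimes q_K$. It depends only on $x_{S_\alpha}$. A kernel into a product of standard Borel spaces has a jointly measurable disintegration [Kallenberg, 2017, Chapter 1]. Disintegrating with respect to $x_{K\cap S}$ gives $k_{\alpha+1}$.

*Case 3: $\alpha$ is a limit ordinal.* Fix a sequence $\alpha_n\uparrow\alpha$. A cylinder event $H$ for $X_{A_\alpha}$ depends only on $X_{A_{\alpha_n}}$ for large $n$. Under each intervention, martingale convergence gives

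$$k_{\alpha_n}(H\mid X_{S_{\alpha_n}})\longrightarrow P(H\mid X_{B_\alpha\cup S_\alpha})\quad\text{almost surely}.$$

Define $k_\alpha$ by these limits on the Borel set where they exist for all of the countably many $H$. They determine a probability measure because the state spaces are finite. Elsewhere, let $k_\alpha$ be a fixed measure. This definition does not involve the intervention.

Since $A\subseteq A_\gamma$, $B\subseteq B_\gamma$ and $S=S_\gamma$, a marginal of $k_\gamma$ is the required kernel. □

### 3.4 NO FURTHER RULE IS CONSISTENT

We prove Theorem 3. Add to $T=\mathrm{an}(A\cup B\cup S)$ the vertex $*$, with edges to $J\cap T$. Call the vertices of $(T\setminus S)\cup\{*\}$ *open*.

A *carrier* is either $\{*\}$ or the set of open vertices of one series at times up to $t_0$, if this set is nonempty. By (M), a carrier of the second kind is a ray of self-edges. A carrier *feeds* a ray if infinitely many vertices of that ray have a parent in the carrier. Two open vertices are *linked* if

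- **(L1)** they are equal or adjacent, or
- **(L2)** they have a common child in $S$, or
- **(L3)** they lie in different carriers that feed a common ray in $T$, and this ray has infinitely many vertices in $S$.

**Lemma 6.** *If there is no well-founded split, then a finite chain of links joins $A$ to $B\cup\{*\}$.*

*Proof.* Suppose that there is no such chain. Give colour 1 to the open vertices joined to $A$ by a chain, and colour 2 to the other open vertices. A vertex of $S$ with an open parent gets the colour of that parent, which is unambiguous by (L2). Call the vertices coloured so far *bound*.

Every edge that starts at an open vertex now joins equal colours. In particular, $J\cap T$ has the colour 2 of $*$. So any colouring of the remaining vertices gives a split.

We show that no ray in $T$ has infinitely many bound vertices of both colours. Each carrier has a single colour. Each bound vertex at a time up to $t_0$ has a parent in a carrier of its own colour. Since there are finitely many carriers, such a ray would be fed by two carriers of different colours. It would also meet $S$ infinitely often, because edges from open vertices preserve the colour. This contradicts (L3).

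Now take two rays in $T$ with the same origin. Each vertex of one has a tail of the other among its ancestors. So, given an infinite subset of each, some ray in $T$ meets both subsets infinitely often. Consequently, each origin $D$ has a colour $c(D)$ such that every ray in $T$ with origin $D$ has only finitely many bound vertices of the other colour.

Give colour $c(D)$ to the remaining vertices of $C_D\cap T$, and colour the rest arbitrarily. By Lemma 3(b), this split is well-founded, a contradiction. □

Next we turn links into dependencies. A *gadget* for a link $(u,w)$, with $u\ne*$, is a system on new coordinates that includes $\mathbb Z_3$-valued coordinates $\xi$ at $u$ and $\eta$ at $w$. Unused coordinates are constant and have no edges. We write $Y$ for the gadget's coordinates in $S$.

If $w=*$, then $\eta$ is not a coordinate. Instead, the gadget comes with three interventions on its coordinates in $J$, and $\eta$ is the index of one of them, chosen uniformly at random.

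**Lemma 7.** *Every such link has a gadget for which $\xi$ and $\eta$ are dependent given $Y$, in every modular semantics of every system that contains the gadget as an ancestral part.*

*Proof.* *Case (L1).* One of the vertices draws a uniform value and the other copies it. If $w=*$, then $u\in J$, and intervention number $\eta$ sets $\xi$ to $\eta$.

*Case (L2).* Let $\xi$ and $\eta$ be parentless and uniform, and let the common child hold $Y=\xi+\eta$.

If $w=*$, the child lies in $J$. Give it the equation $Y=\xi$. The interventions with $\eta\in\{0,1\}$ set $Y$ to $\eta$, and the third is empty. Given $Y=0$, the variable $\xi$ is uniform if $\eta=0$ and equals $0$ if $\eta=2$.

*Case (L3).* On the carrier of $u$, place the equations of Lemma 1 over $\mathbb Z_3$ and a coordinate $\xi=U-F$. Modularity gives $F\perp\!\!\!\perp U\mid Z$, so $\xi$ is uniform and constant along the carrier. Construct $\eta$ in the same way on the carrier of $w$. By modularity, $\xi$ and $\eta$ are independent. None of these coordinates lies in $S$.

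Place a bit $L$ at each vertex of the ray. If the vertex has a parent in the second carrier and $\eta\ne2$, let $L=\eta$. Otherwise, if it has a parent in the first carrier and $\xi\neq2$, let $L=\xi$. Otherwise, let $L$ copy the preceding bit on the ray.

If $w=*$, omit the first clause from the equations. The interventions with $\eta\in\{0,1\}$ set $L$ to $\eta$ at the vertices of the ray in $J$, and the third is empty. By modularity, they do not affect the distribution of $\xi$.

In either case, $L$ is identically $c$ whenever $(\xi,\eta)$ equals $(c,2)$ or $(2,c)$ with $c\ne2$. The ray meets $S$, so Lemma 2 applies with trivial $E$. □

*Proof of Theorem 3.* Let $A^+$ be the set of vertices of $G$ with a directed path to $A$ that avoids $S$. Define $B^+$ in the same way, and add $*$ to it. By Lemma 6, there is a chain of links $w_0,\dots,w_m$ with $m\ge1$, $w_0\in A^+$ and $w_m\in B^+$. Take a shortest one. Its interior vertices lie in $T\setminus(A^+\cup B^+)$, so each has a directed path to $S$.

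For each link $(w_{k-1},w_k)$, take a gadget $(\xi_k,\eta_k,Y_k)$ on its own coordinates. Then add the following coordinates.

- Copy $\xi_1$ to $A$ along a path that avoids $S$. If $w_m\ne*$, copy $\eta_m$ to $B$ in the same way.
- At each interior vertex $w_k$, draw parentless uniform $\beta_k,\alpha_{k+1}\in\mathbb Z_3$ and compute
$$\delta_k=\mathbf 1\{\eta_k=\beta_k\}+\mathbf 1\{\xi_{k+1}=\alpha_{k+1}\}\pmod 2.$$
Copy $(\beta_k,\alpha_{k+1},\delta_k)$ along a directed path to $S$.

Fix a modular semantics of this system. If $w_m=*$, choose the intervention according to $\eta_m$. By modularity, the gadgets and the variables $\alpha_k,\beta_k$ are mutually independent. The information in $X_S$ consists of the $Y_k$ and the copied triples.

By Lemma 7, there are values $a_k,b_k$ such that $\mathbf 1\{\xi_k=a_k\}$ and $\mathbf 1\{\eta_k=b_k\}$ are dependent given $Y_k$. Their conditional $2\times2$ probability table $M_k$ is thus invertible with positive probability.

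Consider the event that all $M_k$ are invertible and each copied triple equals $(b_k,a_{k+1},0)$. It has positive probability, since $M_1\cdots M_m$ is nonnegative and nonzero. On this event, the conditional table of $\mathbf 1\{\xi_1=a_1\}$ and $\mathbf 1\{\eta_m=b_m\}$ given $X_S$ is proportional to the invertible matrix $M_1\cdots M_m$.

Hence $\xi_1$ and $\eta_m$ are dependent given $X_S$. But $\xi_1$ is a function of $X_A$, and $\eta_m$ is a function of $X_B$ or the index of an intervention on $J$. So the query fails.

For the last claim, modify the construction as follows.

- Replace each parentless uniform variable, other than the $Z_t$ of Lemma 1, by a random constant in the same series. This is possible by (M), since these variables sit at open vertices.
- Replace the ray of each latch by a closed walk of series, cut out of the ray, that visits $S$ and a child of each carrier. Use one coordinate for each position on the walk.
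- Apply all equations and interventions at all times.

The system is now time-invariant. Copies and comparisons are constant in time. Each latch is still identically $c$ on $(c,2)$ and $(2,c)$. So the argument is unchanged. □

## 4 APPLICATION TO UNIQUELY SOLVABLE EQUATIONS

If a system has only one solution, then this is the canonical one. We now show that well-foundedness is not needed in this case. The analogous statement fails for Gibbs fields on general lattices [Israel, 1986]. Our proof uses the fact that public discussion cannot increase conditional mutual information [Maurer, 1993, Ahlswede and Csiszár, 1993].

Encode an intervention on a subset of $J$ as a point of the compact space $\prod_{j\in J}(\mathcal X_j\cup\{\text{idle}\})$, where $\mathcal X_j$ is the state space of $j$. Given a distribution $\nu$ on this space, a *$\nu$-solution* is a distribution of $(R,X)$ such that $R\sim\nu$ and, almost surely, the conditional distribution of $X$ given $R$ is a solution under the intervention $R$.

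**Theorem 4.** *If a query has a split, well-founded or not, then for every $\nu$ some $\nu$-solution satisfies*

$$X_A\perp\!\!\!\perp(X_B,R)\mid X_S.\tag{5}$$

**Corollary 2.**

*(a) Every single d-separation is satisfied by some solution. Thus Theorem 1 needs two statements.*

*(b) If a system has only one solution, then d-separation implies conditional independence for arbitrary sets.*

*(c) If the solution is unique under every intervention, then (5) holds for every query with a split and every randomly chosen intervention $R$ on a subset of $J$.*

Part (b) applies to each time-invariant system whose Markov chain of windows has a single recurrent class, provided this class is aperiodic. Zero transition probabilities are allowed.

*Proof of Theorem 4.* Let $S_t$ denote $X_S$ up to time $t$. Let $H^k_t$ collect the variables of colour $k$ in $T\setminus S$ at times in $(t-q,t]$, and put $W_t=(H^1_t,H^2_t,R,S_t)$. Since $T$ is ancestral, the equations define transition kernels $K_{s,t}$ from $W_s$ to $W_t$ for $s<t$. Call a distribution of $W_t$ *separated* if $H^1_t\perp\!\!\!\perp(H^2_t,R)\mid S_t$.

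*Step 1: separation propagates forward.* Start from a separated distribution at time $s$ and run the equations until time $t$. The factors $p_v$ of colour 1 involve only variables of colour 1 and $X_S$. Those of colour 2 involve only variables of colour 2, $R$ and $X_S$. Hence, given $S_t$, the variables of colour 1 at times in $(s-q,t]$ are independent of $R$ together with the variables of colour 2 at these times.

*Step 2: an information inequality.* The identities that define a $\nu$-solution at time $t$ are preserved under weak limits, because the transition probabilities depend on finitely many coordinates of $(R,X)$. So a $\nu$-solution $P$ exists: start the equations at a time $s$ and take a limit point as $s\to-\infty$.

Let $P_t$ be its distribution of $W_t$. Let $\tilde P_t$ be the separated distribution with the same marginals on $(H^1_t,S_t)$ and on $(H^2_t,R,S_t)$. The relative entropy $I_t=\mathrm{KL}(P_t\|\tilde P_t)$ is a conditional mutual information. It is at most the entropy of $H^1_t$, which is bounded uniformly in $t$.

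For $s<t$, the distribution $Q=\tilde P_sK_{s,t}$ is separated by Step 1. Data processing and the chain rule give

$$I_s\ \ge\ \mathrm{KL}(P_t\|Q)\ =\ I_t+\mathrm{KL}(\tilde P_t\|Q).$$

For the equality, condition on $S_t$. Then $Q$ is a product measure, and $\tilde P_t$ is the product of the marginals of $P_t$.

So $I_t$ increases to a finite limit $I_{-\infty}$ as $t\to-\infty$. By Pinsker's inequality,

$$\|\tilde P_t-\tilde P_sK_{s,t}\|_{\mathrm{TV}}\le\delta_t:=\sqrt{(I_{-\infty}-I_t)/2}\qquad\text{for all }s<t,\tag{6}$$

and $\delta_t\to0$ as $t\to-\infty$.

*Step 3: passing to the limit.* For each $s$, draw $W_s$ from $\tilde P_s$, fix all other variables up to time $s$ arbitrarily, and run all equations forward. Let $P^*$ be a weak limit point as $s\to-\infty$. It is a $\nu$-solution. Total variation is weakly lower semicontinuous, so (6) gives $\|\tilde P_t-P^*_t\|_{\mathrm{TV}}\le\delta_t$.

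Fix $u<v$, and consider the distribution under $P^*$ of $R$, $S_v$ and the variables of $T$ at times in $(u,v]$. By Step 1, for each $t<u$ it lies within $\delta_t$ of a distribution under which colour 1 is independent of colour 2 and $R$, given $S_v$.

Conditional independence is preserved by limits in total variation, because conditional expectations of bounded functions then converge in $L^1$. So this independence holds under $P^*$. Letting $v\to\infty$, by martingale convergence, and then $u\to-\infty$ gives (5). □

## 5 CONCLUSION AND OUTLOOK

Finite-state equations on $\mathbb Z$ always define a causal model: each intervention has a canonical solution, and these solutions obey the calculus of well-founded separation. Pearl's rules remain valid as long as the observations conditioned on have a start. With infinite histories they can contradict each other. Under (M), well-founded separation describes exactly what a modular selection can guarantee on all refinements. When solutions are unique, d-separation suffices.

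Several questions remain open. We do not know the strongest consistent calculus without (M). We also do not claim that the canonical semantics is the only modular one. For continuous state spaces, Proposition 1 shows that a general theory must restrict the equations or the interventions, or weaken measurability. Finally, we have defined the distribution under each intervention separately. Counterfactuals would also require a joint distribution across interventions that differ in the infinite past.
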